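# Optimal Entry in the Thin-Atmosphere Limit: Averaging, a Linear Program, and the Nonoptimality of Equilibrium Glide for Heat Load

Claude

*Autonomous unpublished manuscript*

Successive convex programming computes entry trajectories quickly, but it does not identify the global optimum. This paper determines the global optimum in the limit $\varepsilon\to0$, where $\varepsilon^2$ is the ratio of scale height to planet radius. The setting is subcircular flight in an exponential atmosphere, with a prescribed angle of attack, an open entry corridor, and a penalty on terminal position. The three-degree-of-freedom problem, with Earth rotation and hard path constraints, is shown to converge to a three-state problem with a convex control set. This limit agrees with the equilibrium-glide model for flight time, but not for heat load. For a nonrotating Earth and a target within range, one linear program gives the global minimum to within $O(\varepsilon+|\Delta|^3)$, where $\Delta$ is the initial heading error. Its solution uses only two maneuvers: riding the path-constraint boundary, and skipping from it at minimum bank. When heat load is penalized, $\Delta$ is small, and the target lies beyond the boundary-riding range, every nearly optimal trajectory makes at least order $1/\varepsilon$ altitude oscillations.

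## I. Introduction

Convex optimization is valued in aerospace guidance because it finds a global optimum without an initial guess. In powered descent, lossless convexification preserves this property [1]. Liu, Shen, and Lu [2] brought second-order cone programming to entry flight by taking energy as the independent variable, relaxing the bank-angle circle to a disk, and linearizing successively. Sequential methods of this kind are now widely used [3, 4]. Their convergence theory gives necessary conditions at accumulation points [5]. It does not say how far such a point is from the best trajectory, or what the best trajectory looks like.

The usual source of analytical insight is equilibrium glide, in which vertical lift balances gravity less centrifugal acceleration. Glide and skip trajectories were compared by Eggers, Allen, and Neice [6]. It is also classical that dissipating energy at higher density reduces heat load [7, 8]. The glide condition underlies onboard trajectory generation [9], and its asymptotic meaning was studied by Lu [10]. Phugoid oscillations nevertheless appear in optimal trajectories [11]. They are commonly suppressed, by a drag bound in Ref. [2] and by penalties in Refs. [12, 13].

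This paper shows that the oscillation is a leading-order part of the minimum-heat-load solution, and computes its effect. The starting point is the observation in Ref. [2] that, in the energy domain, the path constraints form a single altitude floor. The floor limits the phugoid amplitude, and the largest permitted oscillation turns out to be optimal. There are three main results, under the assumptions of Sec. II.

1. The nonlinear problem has an averaged limit, in both optimal value and trajectories (Proposition 1).
2. In that limit, every glide that leaves the floor can be replaced by a skipping trajectory with the same ground track and timing and a strictly smaller heat load. With moderate lateral demand, the least heat load per unit energy is exactly affine in the range per unit energy (Proposition 2).
3. Without Earth rotation, and up to the stated error, the problem is a linear program with a threshold solution. The lower bound holds against all admissible three-dimensional trajectories (Proposition 3).

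Averaging over fast controlled motions is due to Gaitsgory and Artstein [14, 15]. The version needed here has a moving state constraint and is proved directly. Speyer [16] showed that oscillatory flight can beat steady cruise. The lower bound uses a verification function in the sense of Krotov [17], and the main new step is its explicit construction. The results are asymptotic, and the error constants are not evaluated. The convergence of the iteration in Ref. [2] is not addressed.

## II. Problem Formulation

### A. Trajectory Dynamics and Constraints

Lengths are scaled by the radius $R_0$ of a reference level in the atmosphere, and speeds by the circular speed there. With $e=1/r-V^2/2$ as the independent variable, the model of Ref. [2] is

$$
\begin{aligned}
r'&=\frac{\sin\gamma}{D},\qquad \theta'=\frac{\cos\gamma\sin\psi}{rD\cos\phi},\qquad \phi'=\frac{\cos\gamma\cos\psi}{rD},\\
V^2D\,\gamma'&=L\cos\sigma+\Big(V^2-\frac1r\Big)\frac{\cos\gamma}{r}+2\Omega V\cos\phi\sin\psi\\
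&\quad+\Omega^2r\cos\phi\,(\cos\gamma\cos\phi+\sin\gamma\cos\psi\sin\phi),\\
V^2D\,\psi'&=\frac{L\sin\sigma}{\cos\gamma}+\frac{V^2}{r}\cos\gamma\sin\psi\tan\phi\\
&\quad-2\Omega V(\tan\gamma\cos\psi\cos\phi-\sin\phi)+\frac{\Omega^2r\sin\psi\sin\phi\cos\phi}{\cos\gamma}.
\end{aligned}\tag{1}
$$

Here $r,\theta,\phi,\gamma,\psi,\sigma$ are radius, longitude, latitude, flight-path angle, heading, and bank angle, and $\Omega$ is the Earth rotation rate. The interval $[e_0,e_f]$ is fixed, with $e_f<1$. The exact speed $V=\sqrt{2(1/r-e)}$ is retained.

The horizontal state $\xi=(\theta,\phi,\psi)$ is regarded as a unit position vector together with a unit tangent vector. It then lies in a compact manifold in $\mathbb R^6$, on which Eq. (1) has no polar singularity.

For scale height $H$, put $\varepsilon=\sqrt{H/R_0}$. For the Earth, $\varepsilon\approx0.033$. Relative density, drag, lift, and heating rate are

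$$
\rho=\exp\Big(-\frac{r-1}{\varepsilon^2}\Big),\quad D=\kappa_D(V)\rho,\quad L=E(V)D,\quad \dot Q=\kappa_Q(V)\sqrt\rho .\tag{2}
$$

The limits on heating rate, dynamic pressure, and load combine into one density bound. The constraints are therefore

$$
\rho\le\rho_m(V),\qquad u_-\le\cos\sigma\le u_+,\tag{3}
$$

where $u_-=\cos\sigma_{\max}$ and $u_+=\cos\sigma_{\min}$. The functions $\kappa_D,\kappa_Q,E,\rho_m$ are positive and locally Lipschitz. As in Ref. [2], the bank rate is not limited. The boundary conditions are

$$
\xi(e_0)=\xi_0,\qquad \rho(e_i)=\rho_i,\quad \gamma(e_i)=\varepsilon\beta_i\qquad(i=0,f).\tag{4}
$$

All these data are held fixed as $\varepsilon\to0$.

### B. Performance Index and Optimal Control Problem

A trajectory is *admissible* if it is absolutely continuous, has $V>0$ and $|\gamma|<\pi/2$, and satisfies Eqs. (1)–(4) with measurable $\sigma$. For weights $c_t,c_Q\ge0$ on flight time and heat load, consider

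$$
\textbf{P0:}\quad \min\ J=\int_{e_0}^{e_f}\frac{c_t+c_Q\dot Q}{DV}\,de+\Phi[\xi]\quad\text{over admissible trajectories.}\tag{5}
$$

The functional $\Phi$ is Lipschitz in the uniform norm. It may penalize terminal position and heading errors, or reward downrange or crossrange. Denote the infimum of P0 by $J_\varepsilon$.

### C. The Entry Corridor

In the following definitions, functions of speed are evaluated at $\bar V=\sqrt{2(1-e)}$. Drag and heating rate on the floor $\rho=\rho_m$ are $D_m=\kappa_D\rho_m$ and $\dot Q_m=\kappa_Q\sqrt{\rho_m}$. Define

$$
\mu(e,\xi)=\frac{1-\bar V^2-2\Omega\bar V\cos\phi\sin\psi-\Omega^2\cos^2\phi}{ED_m},\qquad N=\frac{u_+}{\mu},\qquad \omega^2=\frac{E}{\bar V^2D_m}.\tag{6}
$$

Thus $\mu$ is the value of $\cos\sigma$ needed to ride the floor. The number $N$ is the ratio of the vertical lift available there to the effective weight.

**Assumption 1.** The bank limits satisfy $0<\sigma_{\min}<90^\circ\le\sigma_{\max}<180^\circ$. Moreover, $0<\mu(e,\xi)<u_+$ for all $e\in[e_0,e_f]$ and all $\xi$.

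**Assumption 2.** At $e=e_i$, $i=0,f$, the ratio $s_i=\rho_i/\rho_m$ satisfies, for all $\xi$,

$$
\frac{\bar V^2\beta_i^2}{2ED_m}<u_+(1-s_i)+\mu\ln s_i .\tag{7}
$$

**Remark 1.** The condition on $\mu$ says that flight is subcircular and that the minimum-bank glide lies strictly above the floor. Equation (7) says that a pull-up from the initial state clears the floor, and that the same holds backward from the final state. Both assumptions are in force throughout the paper.

## III. Solution by Averaging and Linear Programming

### A. Vertical Dynamics

Let $s\approx\rho/\rho_m$, and let dots on $s$ denote differentiation with respect to the fast variable $\tau$, where $d\tau=\omega\,de/\varepsilon$. Lemma 1 in the Appendix shows that, to leading order,

$$
\ddot s=\mu/s-\cos\sigma,\qquad 0<s\le1,\tag{8}
$$

and $\xi'=X_0/s+X_1\sin\sigma$, where

$$
X_0=\frac1{D_m}\Big(\frac{\sin\psi}{\cos\phi},\ \cos\psi,\ \sin\psi\tan\phi+\frac{2\Omega\bar V\sin\phi+\Omega^2\sin\psi\sin\phi\cos\phi}{\bar V^2}\Big),\qquad X_1=\Big(0,0,\frac E{\bar V^2}\Big).
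$$

Equation (8) is of the classical Chapman–Yaroshevskii type [7, 8].

For constant $\mu$, a *loop* is a solution of Eq. (8) that respects the bank limits and begins and ends at $(s,\dot s)=(1,0)$. Its *mean* is the triple of $\tau$-averages

$$
(n,b,q)=\big(\langle1/s\rangle,\ \langle\sin\sigma\rangle,\ \langle s^{-1/2}\rangle\big).\tag{9}
$$

The numbers $n$ and $q$ are the range and heat load per unit energy, relative to their values on the floor. Averaging Eq. (8) gives $\langle\cos\sigma\rangle=\mu n$.

Two kinds of loops are particularly useful. A *ride* has $s\equiv1$ and $\cos\sigma=\mu$, so $n=q=1$. A *skip* has constant $\cos\sigma=\mu n$ with $1<n\le N$. It satisfies $\dot s^2/2=\mu[n(1-s)+\ln s]$, so its heat factor is

$$
q=\chi(n):=\frac{\int s^{-1/2}\,[n(1-s)+\ln s]^{-1/2}\,ds}{\int[n(1-s)+\ln s]^{-1/2}\,ds}.\tag{10}
$$

The integrals run between the two zeros of the bracket. Set $\chi(1)=1$. By comparison, equilibrium glide at the same bank angle has $s\equiv1/n$ and $q=\sqrt n$.

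### B. Relaxation by Averaging

Let $\mathcal C(\mu)$ be the closure of the set of loop means. It is convex because loops can be repeated and concatenated, and it is compact by Lemma 2. Define

$$
\begin{aligned}
\textbf{P1:}\quad\min\ &\int_{e_0}^{e_f}\frac{c_t\,n+c_Q\dot Q_m\,q}{\bar VD_m}\,de+\Phi[\xi]\\
\text{s.t.}\ \ &\xi'=nX_0+bX_1,\qquad \xi(e_0)=\xi_0,\qquad (n,b,q)\in\mathcal C(\mu(e,\xi)).
\end{aligned}\tag{11}
$$

Elapsed time and heat load in P1 are the running integrals of $n/(\bar VD_m)$ and $\dot Q_mq/(\bar VD_m)$. Convergence of trajectories will mean uniform convergence of these two quantities and of $\xi$.

**Proposition 1.** Under Assumptions 1 and 2:

(a) Every sequence of admissible trajectories with $\varepsilon\to0$ has a subsequence converging to a trajectory of P1.

(b) Every trajectory of P1 is the limit of a family of admissible trajectories, defined for all small $\varepsilon$.

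Consequently P1 attains its minimum $J_0$, and $J_\varepsilon\to J_0$.

*Proof:* See the Appendix.

**Remark 2.** The trajectories in part (b) use true bank angles. They satisfy the nonlinear dynamics, the path constraints, and the conditions (4) exactly.

### C. The Heat Cost of Range

Let $q_*(n,b;\mu)$ be the least $q$ with $(n,b,q)\in\mathcal C(\mu)$. It is convex in $(n,b)$. Put

$$
\lambda=\frac{\chi(N)-1}{N-1}.\tag{12}
$$

**Proposition 2.** Under Assumption 1:

(a) The projection of $\mathcal C(\mu)$ onto the $(n,b)$-plane is

$$
1\le n\le N,\qquad(\mu n)^2+b^2\le1.\tag{13}
$$

(b) On this set,

$$
1+\lambda(n-1)\le q_*(n,b;\mu)\le\chi(n),\tag{14}
$$

with equality on the left whenever $|b|\le\sin\sigma_{\min}$.

(c) For $n>1$, $1<\chi(n)<\min\{\sqrt n,\,5/2\}$. Moreover, $\chi(n)\to\pi/2$ as $n\to\infty$.

*Proof:* See the Appendix.

With $u_1=\mu n$ and $u_2=b$, Eq. (13) is the relaxed control set of Ref. [2], with the altitude floor replaced by $u_1\ge\mu$. Define the *glide problem* to be P1 with the control constraint (13) and $q=\sqrt n$.

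**Corollary 1.** If $c_Q=0$, the glide problem has value $J_0$. If $c_Q>0$, its infimum is strictly larger than $J_0$, unless P1 has a solution with $n\equiv1$.

*Proof:* The first statement follows from Proposition 2(a). For the second, replace $q=\sqrt n$ along any glide trajectory by the skip value $\chi(n)$. This gives a trajectory of P1 with the same $\xi$ and timing, whose heat load is smaller by

$$
\int_{e_0}^{e_f}\frac{\dot Q_m}{\bar VD_m}\big[\sqrt n-\chi(n)\big]\,de.\tag{15}
$$

If the two infima agree, Eq. (15) tends to zero along a minimizing glide sequence. Hence $n\to1$ in measure. Along a subsequence, $\xi$ converges uniformly and $b$ converges weakly, with $b^2\le1-\mu^2$ in the limit. The control $(1,b,1)$ is then feasible and optimal for P1. ∎

**Remark 3.** In the limit, every attainable ground track and timing can be flown with less than $5/2$ times the heat load of riding the floor throughout. No trajectory has a smaller heat load than that ride. Equilibrium glide obeys no such universal bound, because $\sqrt n$ is unbounded.

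### D. The Linear Program and the Solution Procedure

In this subsection $\Omega=0$, so $\mu$, $N$, and $\lambda$ depend only on $e$. Define the *price of range* and the extreme ranges by

$$
p(e)=\frac{c_t+c_Q\lambda\dot Q_m}{\bar V},\qquad S_{\min}=\int_{e_0}^{e_f}\frac{de}{D_m},\qquad S_{\max}=\int_{e_0}^{e_f}\frac{N\,de}{D_m}.\tag{16}
$$

**Assumption 3.** The Earth is nonrotating. The target is at great-circle distance $S<\pi$ from the initial position, with $S_{\min}\le S\le S_{\max}$. The penalty is $\Phi=c_d\,d$, where $d$ is the terminal great-circle miss distance and $c_d\ge\max_e\,(c_t+c_Q\dot Q_m)/\bar V$.

Let $\Delta$ be the angle between the initial heading and the bearing of the target. Consider

$$
\begin{aligned}
\textbf{P2:}\quad\min_{n(\cdot)}\ &J_m+\int_{e_0}^{e_f}\frac{p\,(n-1)}{D_m}\,de,\qquad J_m:=\int_{e_0}^{e_f}\frac{c_t+c_Q\dot Q_m}{\bar VD_m}\,de,\\
\text{s.t.}\ \ &1\le n\le N,\qquad\int_{e_0}^{e_f}\frac{n}{D_m}\,de=S.
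\end{aligned}\tag{17}
$$

Denote its value by $J_{\rm LP}$. Problem P2 is a continuous knapsack problem. For some threshold $\nu\in[\min p,\max p]$, it is solved by taking $n=N$ where $p<\nu$ and $n=1$ where $p>\nu$. The set $p=\nu$ is divided between these two values so as to meet the range constraint.

Let $J_G$ be the value of P2 when $\lambda$ is replaced by $\lambda_G=(\sqrt N-1)/(N-1)$. This is the least cost of an equilibrium glide of length $S$, since $\sqrt n\ge1+\lambda_G(n-1)$ on $[1,N]$ with equality at both ends. Proposition 2(c) gives $0<\lambda<\lambda_G<1$. Evaluating Eq. (17) at the glide solution shows that

$$
J_G-J_{\rm LP}\ge c_Q\,(S-S_{\min})\min_e\frac{(\lambda_G-\lambda)\dot Q_m}{\bar V}.\tag{18}
$$

**Proposition 3.** Under Assumptions 1–3 there is a constant $C$, independent of $\varepsilon$ and $\Delta$, such that for all small $\varepsilon$:

(a) Every admissible trajectory has $J\ge J_{\rm LP}-C\varepsilon$.

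(b) The procedure below gives an admissible trajectory with

$$
J\le J_{\rm LP}+C(\varepsilon+|\Delta|^3),\qquad d\le C(\varepsilon+|\Delta|^3).
$$

(c) Every admissible trajectory whose altitude profile consists of $M$ monotone arcs has $J\ge J_G-CM\varepsilon$.

*Proof:* See the Appendix.

The procedure is as follows.

1. Compute $p$, find $\nu$, and obtain the solution $n(e)$ of P2.
2. In the dynamics of P1, turn toward the target with $|b|=\sin\sigma_{\min}$ until the heading error vanishes, and set $b=0$ afterward. If $|\Delta|$ exceeds a fixed small constant, $b\equiv0$ suffices for the stated bound.
3. Fly from the initial state to the floor. Thereafter, make one skip at minimum bank whenever the range flown is behind the plan, and otherwise ride for one unit of $\tau$. Time the bank reversal within each loop to produce the planned $b$.
4. Leave the floor for the prescribed final altitude and flight-path angle.

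In Step 3 the bank angle is computed from the altitude profile by inverse dynamics, with a margin of order $\varepsilon$ (Lemma 4). The procedure needs neither linearization nor an initial guess.

**Remark 4.** Suppose $c_Q>0$ and $S>S_{\min}$. By Eq. (18) and part (c), any trajectory with $J\le(J_{\rm LP}+J_G)/2$ has at least $c/\varepsilon$ monotone altitude arcs, for some $c>0$. By part (b), this includes all nearly optimal trajectories when $\varepsilon$ and $\Delta$ are small. Suppressing the phugoid therefore has a cost that does not vanish with $\varepsilon$.

## IV. No-Fly Zones

Penetration of a no-fly zone can be penalized through $\Phi$. Hard constraints can also be treated, with Earth rotation retained. Take finitely many open circular zones, and enlarge each radius by a clearance $a\ge0$. Let $J_\varepsilon(a)$ and $J_0(a)$ be the infima of P0 and P1 when the ground track must avoid these zones, with the value $+\infty$ for an infeasible problem.

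**Proposition 4.** Under Assumptions 1 and 2,

$$
J_0(a)\le\liminf_{\varepsilon\to0}J_\varepsilon(a)\le\limsup_{\varepsilon\to0}J_\varepsilon(a)\le\lim_{a'\downarrow a}J_0(a').
$$

In particular, $J_\varepsilon(a)\to J_0(a)$ for all but countably many $a$.

*Proof:* Avoidance of open zones is preserved by uniform limits, so Proposition 1(a) gives the first inequality. A trajectory of P1 with clearance $a'>a$ is approximated, by Proposition 1(b), by admissible trajectories with clearance $a$. This gives the last inequality. The monotone function $J_0(a)$ has at most countably many discontinuities. ∎

## V. Demonstrations

### A. Minimum-Time Entry

Under Assumption 3, with $c_t=1$ and $c_Q=0$, the price $p=1/\bar V$ increases along the flight. The solution of P2 therefore has one switch, from minimum bank to riding the floor. For constant $E$, the switching speed $V_s$ solves

$$
\frac{u_+E}{2}\ln\frac{1-V_s^2}{1-\bar V(e_0)^2}+\int_{\bar V(e_f)}^{V_s}\frac{V\,dV}{D_m(V)}=S.
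$$

Skipping and gliding are equally fast to leading order in the first phase.

### B. Minimum-Heat-Load Entry

With $c_t=0$ and $c_Q=1$, the vehicle skips where $\lambda\dot Q_m/\bar V$ is smallest and rides elsewhere. Table 1 compares a skip with the glide that covers the same range in the same time. Both respect the same heating-rate and load limits. The entries are rounded quadratures of Eq. (10) and are not used in the proofs.

**Table 1. Heat load per unit energy, relative to riding the floor**

| Lift ratio $N$ | Glide, $\sqrt N$ | Skip, $\chi(N)$ | Reduction |
|---|---|---|---|
| 2 | 1.41 | 1.36 | 4% |
| 4 | 2.00 | 1.65 | 18% |
| 9 | 3.00 | 1.67 | 44% |

## VI. Conclusions

In a thin exponential atmosphere with an open corridor, the constrained entry problem has an averaged limit in which the vertical motion becomes part of the control. Equilibrium glide gives the correct limiting ground tracks and flight times. It overestimates the least heat load whenever the vehicle must leave the floor. For a nonrotating Earth and a small heading error, a linear program gives a global lower bound and a matching trajectory, up to the stated errors. Explicit constants at a given $\varepsilon$, bank-rate limits, and a global solution method for P1 at large crossrange remain open.

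## Appendix: Proofs of Propositions 1–3

Constants $C$ and the symbol $O(\cdot)$ depend only on the fixed data. The parameter $\mu$ ranges over a compact subinterval of $(0,u_+)$. For $w$ in a small neighborhood of $u_+$, put

$$
K_w(s)=w(1-s)+\mu\ln s,\qquad \mathcal K_w=\{(s,v):v^2/2\le K_w(s)\},\qquad K=K_{u_+}.
$$

The function $K_w$ is strictly concave, with simple zeros $s_a<1$ and $1$. All the sets $\mathcal K_w$ lie in one compact subset of $(0,1]\times\mathbb R$. Primes on functions of $s$ denote $s$-derivatives.

### A. Preliminary Lemmas

Mollifying $\rho_m(\bar V(e))$ at scale $\varepsilon$ and shifting gives smooth functions $\rho^\pm(e)$ with

$$
\varepsilon\le\pm\big(\rho^\pm-\rho_m(\bar V)\big)\le C\varepsilon,\qquad|(\rho^\pm)'|\le C,\qquad|(\rho^\pm)''|\le C/\varepsilon.
$$

Set $s=\rho/\rho^+$ when estimating a given trajectory, and $s=\rho/\rho^-$ when constructing one. In both cases put $v=\varepsilon s'/\omega$.

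**Lemma 1.** While $(s,v)$ stays in a fixed compact subset of $(0,\infty)\times\mathbb R$, solutions of Eq. (1) satisfy

$$
\varepsilon^2s''/\omega^2=\mu/s-\cos\sigma+O(\varepsilon),\qquad \xi'=X_0/s+X_1\sin\sigma+O(\varepsilon),\tag{A1}
$$

$$
\frac1{DV}=\frac{1}{\bar VD_m\,s}+O(\varepsilon),\qquad\frac{\dot Q}{DV}=\frac{\dot Q_m}{\bar VD_m\sqrt s}+O(\varepsilon).\tag{A2}
$$

Conversely, prescribe such a profile $s(e)$, with $s'$ Lipschitz and $\varepsilon^2s''$ bounded, together with a measurable sign of $\sigma$. These determine a solution of Eq. (1) from a given initial $\xi$. The required $\cos\sigma$ satisfies Eq. (A1), and the solution continues as long as that value lies in $[u_-,u_+]$.

*Proof:* The altitude equation is equivalent to the exact identity

$$
\varepsilon^2\rho'=-\sin\gamma/\kappa_D(V).\tag{A3}
$$

On the compact set, $r=1+O(\varepsilon^2)$, $V=\bar V+O(\varepsilon^2)$, $\gamma=O(\varepsilon)$, $V'=O(1)$, and $D=D_ms+O(\varepsilon)$. These estimates give Eq. (A2), the equation for $\xi$, and

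$$
\gamma'=(E/\bar V^2)(\cos\sigma-\mu/s)+O(\varepsilon).
$$

Differentiate Eq. (A3) and use $\varepsilon^2s''=\varepsilon^2\rho''/\rho^\pm+O(\varepsilon)$ to obtain the first equation in (A1).

For the converse, $s$ determines $r$ and $V$, and Eq. (A3) determines $\gamma$. Solve the $\gamma$-equation for $\cos\sigma$. The result is measurable in $e$ and Lipschitz in $\xi$. So is $\sin\sigma$, because $|u_\pm|<1$. The remaining equations can then be integrated for $\xi$. ∎

For small $\varepsilon$, on this compact set, the density constraint implies $\rho\le\rho^+$ and is implied by $\rho\le\rho^-$. By Eq. (A3), the conditions (4) prescribe $(s,v)$ at both ends, with values $(s_i,-\beta_i/(\omega D_m))+O(\varepsilon)$. Assumption 2 places these states inside $\mathcal K_{u_+}$, with a margin independent of $\varepsilon$.

**Lemma 2.** Consider $\ddot s=\mu/s-u$ with $0<s\le1$ and constant $\mu$. There is a uniform constant $T_0$ such that the following hold.

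(a) Suppose $u\le w$ on $[0,T]$, $\dot s(0)\ge0$, and the initial state is outside $\mathcal K_w$. Then $s$ is increasing, the state stays outside $\mathcal K_w$, and $T<T_0$. Consequently every arc from $(1,0)$ to $(1,0)$ with $u\le w$ lies in $\mathcal K_w$.

(b) Every state in $\mathcal K_w$ can be joined to $(1,0)$, in either direction, in time at most $T_0$, within $\mathcal K_w$ and with $u\in\{\mu/2,w\}$.

(c) For small $\delta$, an arc from $(1,0)$ to $(1,0)$ with $u\in[u_--\delta,u_++\delta]$ can be changed into one with $u\in[u_-+\delta,u_+-\delta]$. After a time change with derivative $1+O(\delta)$, both $s$ and $u$ change by $O(\delta)$, uniformly in the duration.

*Proof:* The quantity $Z=\dot s^2/2-K_w(s)$ satisfies $\dot Z=\dot s\,(w-u)$.

(a) If $Z>0$ and $\dot s=0$, then $s<s_a$. In that region $\ddot s\ge K_w'(s_a)>0$. Thus $\dot s$ is positive just after the start, and $Z$ is nondecreasing while it remains positive. A first return to $\dot s=0$ would occur at some $s<s_a$. Then $\ddot s>0$ at all earlier times, which is impossible.

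The time spent below $s_a$ is bounded because $\ddot s\ge K_w'(s_a)$. The remaining time is at most $\int_{s_a}^1(2K_w)^{-1/2}ds$. The last assertion follows by periodic extension and time reversal.

(b) Apply $u=\mu/2$ until $\dot s\ge0$ and $Z=0$. Since $Z$ decreases while $\dot s<0$, the state remains in $\mathcal K_w$ until then. This takes bounded time because $\ddot s\ge\mu/2$. Next, $u=w$ follows the boundary of $\mathcal K_w$ to $(1,0)$. Time reversal gives the other direction.

(c) By part (a), $s\ge s_*$ for a uniform $s_*>0$. Put $A=1/(u_+s_*)$. For small $\eta>0$, set

$$
\alpha=1-A\eta,\qquad B=\sqrt{\alpha(1-\eta)},\qquad\tilde s=s^\alpha,\qquad d\tilde\tau=\alpha s^{\alpha-1}d\tau/B.
$$

Then $d\tilde s/d\tilde\tau=B\dot s$, so the end states are unchanged. The new control is

$$
\tilde u=\eta\mu s^{-\alpha}+(1-\eta)s^{1-\alpha}u=u+\eta\,(\mu/s-u+Au\ln s)+O(\eta^2).
$$

It is increasing in $u$. The coefficient of $\eta$ is at most $\mu-u_+<0$ at $u=u_+$, and at least $\mu>0$ at $u=u_-\le0$. Take $\eta$ to be a sufficiently large multiple of $\delta$. ∎

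Replacing $\mu$ by $\tilde\mu$ amounts to adding $(\tilde\mu-\mu)/s$ to $u$. Lemma 2(c), with the sign of $\sigma$ retained, therefore shows that $\mathcal C(\mu)$ is Lipschitz in $\mu$ in the Hausdorff distance.

**Lemma 3.** For small $\varepsilon$, every admissible trajectory satisfies $(s,v)\in\mathcal K_{u_++C\varepsilon}$ throughout, with $\mu$ evaluated along the trajectory.

*Proof:* Suppose that

$$
s\le1,\qquad v^2/2\le K(s)+1\tag{A4}
$$

on $[e_0,e_1]$. This is true for $e_1=e_0$. States satisfying Eq. (A4) lie in a fixed compact set, on which $s\ge s_*>0$. Consider an arc starting in that set with $s$ increasing, $s\le1$, and $\ddot s\le1/s_*+2$. Along it, $\dot s^2$ increases by at most $2(1/s_*+2)$. Apply Lemma 1 on a compact neighborhood of all the states so obtained.

Freeze $\mu$ and $\omega$ at $e_1$. Within fast time $T_0$ of $e_1$, and inside that neighborhood, Eq. (A1) reads $\ddot s=\mu/s-u$ with $-2\le u\le w:=u_++C\varepsilon$.

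Suppose the state at $e_1$ is outside $\mathcal K_w$. Apply Lemma 2(a) forward if $v\ge0$, and backward otherwise. The arc cannot leave the chosen neighborhood, and it cannot last for time $T_0$. Hence it reaches $e_f$ or $e_0$ while outside $\mathcal K_w$, contrary to Assumption 2.

The state at $e_1$ is therefore in $\mathcal K_w$. In particular, the second inequality in (A4) is strict there. The first persists by the density constraint, so continuation covers $[e_0,e_f]$. ∎

**Lemma 4.** For small $\varepsilon$, the following arcs can be flown subject to Eqs. (1)–(3).

(a) A ride of any length; a transfer from the initial state to $(s,v)=(1,0)$; and a transfer from a ride to the final state. Each transfer takes energy $O(\varepsilon)$.

(b) An approximation of any loop of duration $T$ and parameter $\mu_1$, starting from $(1,0)$ at $e_1$, provided that it fits before $e_f$ and

$$
\varepsilon(1+T)+|\mu_1-\mu(e_1,\xi(e_1))|\le\delta
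$$

with $\delta$ small. The arc returns to $(1,0)$ after energy $(1+O(\delta))\varepsilon T/\omega(e_1)$. Its averages of $(1/s,\sin\sigma,s^{-1/2})$ differ from the loop mean by $O(\delta)$.

*Proof:* For (b), let $\tilde s$ be any solution of $\ddot s=\mu_1/s-\tilde u$ in $\mathcal K_{u_+}$, with $|\tilde u|\le1$ and duration at most $2T$. Prescribe $s(e)=\tilde s(\omega(e_1)(e-e_1)/\varepsilon)$. Since $\xi'$ is bounded, Lemma 1 gives $|\cos\sigma-\tilde u|\le C_1\delta$, with $C_1$ uniform. Obtain $\tilde s$ from the given loop by Lemma 2(c), with margin $2C_1\delta$, and keep the sign of $\sigma$.

For (a), a ride requires $\cos\sigma=\mu+O(\varepsilon)$, which is allowed. For the transfers, use Lemma 2(b) with $w=u_+-C\varepsilon$, and apply Lemma 1 in the same way. For the final transfer, freeze $\omega$ at $e_f$, and freeze $\mu$ at a sufficiently large multiple of $\varepsilon$ before $e_f$. The duration of the transfer is then known, and the ride is continued until it must begin. ∎

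One more estimate is used repeatedly. Let $\xi$ satisfy Eq. (A1), and let $\bar\xi'=nX_0+bX_1$, with the same initial state and bounded $n,b$. Suppose that $\delta\ge\varepsilon$ and that, for every $e$,

$$
\Big|\int_{e_0}^e(1/s-n,\ \sin\sigma-b)\Big|\le C\delta+C\int_{e_0}^e|\xi-\bar\xi|.\tag{A5}
$$

Then $\xi-\bar\xi=O(\delta)$. Indeed, $X_0$ and $X_1$ are Lipschitz in $e$ along $\bar\xi$. Subtract the two integral equations, integrate the control differences by parts, and apply Gronwall's inequality.

### B. Proof of Proposition 1

(a) By Lemmas 1 and 3, there is a subsequence along which $\xi$ converges uniformly and $(1/s,\sin\sigma,s^{-1/2})$ converges weak-* to some $(n,b,q)$. Equations (A1) and (A2) give the dynamics, time, and heat load of P1. It remains to verify the control constraint.

Let $e_1$ be a Lebesgue point of $(n,b,q)$. On $[e_1,e_1+\delta]$, freeze $\omega$ at $e_1$ and freeze $\mu$ at its limiting value $\mu_1$ there. For small $\varepsilon$, the profile solves $\ddot s=\mu_1/s-u$ with $|u-\cos\sigma|\le C\delta$. Its end states lie in $\mathcal K_{u_++C\delta}$, by Lemma 3 and the bound $|\ln s|\le C(1-s)$.

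Join both ends to $(1,0)$ by Lemma 2(b), and apply Lemma 2(c). The result is a loop whose mean differs from the average over $[e_1,e_1+\delta]$ by $O(\delta+\varepsilon/\delta)$. Let $\varepsilon\to0$ and then $\delta\to0$. This gives $(n,b,q)(e_1)\in\mathcal C(\mu_1)$.

(b) Let $\bar\xi$ be a trajectory of P1, and fix a small $\delta$. Partition $[e_0,e_f]$ into finitely many intervals $I_j$ of length at most $\delta$. The sets $\mathcal C(\mu)$ are convex and Lipschitz in $\mu$. Hence the average of $(n,b,q)$ over $I_j$ is within $C\delta$ of the mean of a single loop $\Lambda_j$, whose parameter is $\mu(e,\bar\xi)$ at the left end of $I_j$.

Make the initial transfer. At each return to the floor in $I_j$, fly $\Lambda_j$ by Lemma 4(b). Finish with a short ride and the final transfer.

For small $\varepsilon$, the error in the mean of each loop is at most $C(\delta+|\xi-\bar\xi|)$. The end arcs and the loops that cross partition points have total length $o(1)$. Thus Eq. (A5) holds, as does the same bound for $s^{-1/2}-q$. It follows that $\xi-\bar\xi=O(\delta)$ up to each return, so Lemma 4(b) remains applicable. Integration by parts in Eq. (A2) gives errors $O(\delta)$ in time and heat load. Let $\delta\to0$ sufficiently slowly as $\varepsilon\to0$.

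Finally, P1 is feasible with the control $(1,0,1)$. Part (b) gives $\limsup J_\varepsilon\le\inf\text{P1}$. Part (a), applied to nearly optimal trajectories, gives a trajectory of P1 with cost $\liminf J_\varepsilon$. ∎

### C. Proof of Proposition 2

(a) Every loop has $n\ge1$ and $(\mu n,b)=\langle(\cos\sigma,\sin\sigma)\rangle$, which gives Eq. (13). Conversely, a ride or skip with $\cos\sigma=\mu n$ attains every $b$ allowed by Eq. (13), by a suitably timed bank reversal. This also proves the upper bound in Eq. (14).

(b) Define

$$
F(s)=s^{-1/2}-1-\lambda(1/s-1),\qquad g(s)=\frac1{\sqrt{K(s)}}\int_s^1\frac{F(z)}{2\sqrt{K(z)}}\,dz\quad(s_a<s<1).
$$

Then

$$
2Kg'+K'g=-F.\tag{A6}
$$

By Eq. (12), $F$ has mean zero on the minimum-bank skip. That is, $\int_{s_a}^1F/\sqrt K=0$.

*Regularity of $g$.* Near either zero $z$ of $K$, write $K(s)=(s-z)h(s)$ and $s_t=z+t(s-z)$. Then

$$
g(s)=-\frac{\operatorname{sgn}h(z)}2\int_0^1\frac{F(s_t)\,dt}{\sqrt{t\,h(s)\,h(s_t)}}.
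$$

Hence $g$ extends analytically across both zeros, and Eq. (A6) persists. Since the zeros are simple, the substitution $s=s_a+(1-s_a)\sin^2\vartheta$ shows that $\chi(N)$ and $\lambda$ depend smoothly on $\mu$. So does the extended function $g$.

*Sign and monotonicity of $g$.* As a function of $1/s$, $F$ is strictly concave. It vanishes at $s=1$ and has mean zero, so $F(s_a)<0$. Equation (A6) then gives $g(1)=0$ and $g(s_a)>0$.

Suppose $g$ takes a value $k$ at two points of $(s_a,1)$. Then $(g-k)\sqrt K$ has four zeros in $[s_a,1]$. Its derivative is $-(F+kK')/(2\sqrt K)$, so Rolle's theorem gives three zeros of $F+kK'$. But $K'=\mu/s-u_+$ is affine in $1/s$. Thus $F+kK'$ is strictly concave in $1/s$ and has at most two zeros. It follows that $g$ is injective on $(s_a,1)$, and therefore

$$
g\ge0,\qquad g'\le0\qquad\text{on }[s_a,1].\tag{A7}
$$

*Verification identity.* Along any solution of Eq. (8), Eq. (A6) yields

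$$
F(s)=-\frac{d}{d\tau}\big[g(s)\dot s\big]-g'(s)\big[2K(s)-\dot s^2\big]+g(s)\,(u_+-\cos\sigma).\tag{A8}
$$

On a loop, the first term has mean zero. The other two terms, including their signs, are nonnegative by Eq. (A7) and Lemma 2(a). Hence $q\ge1+\lambda(n-1)$.

If $|b|\le\sin\sigma_{\min}$, both $(1,b,1)$ and $(N,b,\chi(N))$ are loop means. The segment between them lies in $\mathcal C(\mu)$ and attains equality.

(c) On a skip, $s\le1$ is nonconstant and $\langle1/s\rangle=n$. Jensen's inequality gives $1<\chi(n)<\sqrt n$. Averaging the derivative of $\sqrt s\,\dot s$ over the skip gives

$$
\chi(n)=2\langle\sqrt s\rangle+\frac1n\Big\langle\frac{-1-\ln s}{\sqrt s}\Big\rangle.\tag{A9}
$$

Since $\sqrt s\,(-1-\ln s)\le2\exp(-3/2)<1/2$, the last term is less than $\langle1/s\rangle/(2n)=1/2$. Thus $\chi<5/2$.

The function $\sqrt y\ln y$ is concave for $y\ge1$. The last term of Eq. (A9) therefore lies between $-\chi/n$ and $(\ln n)/\sqrt n$, and it tends to zero.

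The concave functions $1-s+(\ln s)/n$ converge to $1-s$. For large $n$, between their zeros, they are bounded below by a fixed multiple of the distance to the nearer zero. Their inverse square roots are thus uniformly integrable, and

$$
\langle\sqrt s\rangle\to\frac{\int_0^1\sqrt{s/(1-s)}\,ds}{\int_0^1(1-s)^{-1/2}\,ds}=\frac\pi4 .
$$

Hence $\chi(n)\to\pi/2$. ∎

### D. Proof of Proposition 3

Unmarked integrals are with respect to $e$ over $[e_0,e_f]$.

(a) For any admissible trajectory and any fixed Lipschitz function $f\ge0$,

$$
\int f/s\le\int fN+C\varepsilon,\qquad\int f\,F(s)\ge-C\varepsilon.\tag{A10}
$$

To prove the first inequality, note that Eq. (A1) gives $\varepsilon v'/\omega=\mu/s-\cos\sigma+O(\varepsilon)$. Multiply by $f/\mu$, integrate by parts, and use the boundedness of $v$.

For the second, Eq. (A8) becomes

$$
F(s)=-\frac\varepsilon\omega\frac{d}{de}(gv)-g'\,(2K-v^2)+g\,(u_+-\cos\sigma)+O(\varepsilon).\tag{A11}
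$$

Lemma 3 gives $2K-v^2\ge-C\varepsilon$. If $s\ge s_a$, the second and third terms are at least $-C\varepsilon$ by Eq. (A7). If $s<s_a$, then $s_a-s=O(\varepsilon)$, $|2K-v^2|=O(\varepsilon)$, and $g>0$, so the same bound holds. Multiply by $f$ and integrate by parts.

The length of the ground track is $\int\cos\gamma/(rD)=\int1/(D_ms)+O(\varepsilon)$. By the triangle inequality on the sphere, it is at least $S-d$. Using Eqs. (A2) and (A10), together with $1/s\ge1$,

$$
\begin{aligned}
J&\ge J_m+\int\frac{p\,(1/s-1)}{D_m}+c_d\,d-C\varepsilon\\
&\ge J_m+\nu(S-d-S_{\min})-\int\frac{(\nu-p)_+(1/s-1)}{D_m}+c_d\,d-C\varepsilon\\
&\ge J_m+\nu(S-S_{\min})-\int\frac{(\nu-p)_+(N-1)}{D_m}+(c_d-\nu)\,d-C\varepsilon.
\end{aligned}
$$

For the threshold solution, the first three terms of the last line sum to $J_{\rm LP}$. Assumption 3 gives $c_d\ge\nu$, which proves (a).

(b) First consider the planned track $\bar\xi$. Let $\ell$ be its distance to the target and $\zeta$ its heading error. Spherical trigonometry gives

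$$
\ell'=-\frac n{D_m}\cos\zeta,\qquad\zeta'=\frac n{D_m}\sin\zeta\cot\ell+\frac E{\bar V^2}\,b.
$$

Initially $\ell=S\in(0,\pi)$. For small $|\Delta|$, Step 2 makes $|\zeta|$ decrease at a rate bounded away from zero, so the turn takes energy $O(|\Delta|)$. The track then follows the great circle to the target. It falls short by $\int n(1-\cos\zeta)/D_m=O(|\Delta|^3)$. If $|\Delta|$ is bounded below, this bound on the miss distance holds trivially.

Now fly Steps 3 and 4 by Lemma 4, with $\delta=O(\varepsilon)$. Each loop takes an energy between two positive multiples of $\varepsilon$. Define

$$
Y(e)=\int_{e_0}^e\frac{1/s-n}{D_m},
$$

and skip exactly when $Y<0$ at the start of a loop. Each loop or transfer changes $Y$ by $O(\varepsilon)$. A ride does not increase $Y$. A complete skip decreases $Y$ by at most $C\varepsilon^2$, because its mean of $1/s$ is $N+O(\varepsilon)$ and $n\le N$. There are $O(1/\varepsilon)$ loops, so $Y=O(\varepsilon)$ throughout.

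The planned $b$ is piecewise constant, with at most one jump and with $|b|\le\sin\sigma_{\min}$. Both kinds of loop can realize it, so the running integral of $\sin\sigma-b$ is $O(\varepsilon)$. Equation (A5) then gives $\xi-\bar\xi=O(\varepsilon)$, and hence $d=O(\varepsilon+|\Delta|^3)$.

The mean of $F(s)$ is zero on a ride and $O(\varepsilon)$ on a flown skip. Therefore

$$
J=J_m+\int\frac{p\,(1/s-1)}{D_m}+c_d\,d+O(\varepsilon)=J_{\rm LP}+\int p\,Y'+c_d\,d+O(\varepsilon).
$$

Since $p$ is Lipschitz, $\int p\,Y'=O(\varepsilon)$, which proves (b).

(c) Define $F_G$ like $F$, with $\lambda_G$ in place of $\lambda$, and put

$$
g_G(s)=\frac{s^{-1/2}-1}{\mu(\sqrt N+1)(\sqrt N+s^{-1/2})}.
$$

Then $g_G\ge0$ for $s\le1$, and direct multiplication gives $-K'g_G=F_G$. As in Eq. (A11),

$$
F_G(s)=-\frac\varepsilon\omega\frac d{de}(g_Gv)+g_G'\,v^2+g_G\,(u_+-\cos\sigma)+O(\varepsilon).
$$

Thus $\int fF_G(s)\ge-C\varepsilon-C\int v^2$ for fixed Lipschitz $f\ge0$.

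By Lemma 3, both $\rho$ and $v$ are bounded. If the altitude has $M$ monotone arcs, then $\int|\rho'|\le CM$. Hence

$$
\int v^2\le C\int|v|\le C\varepsilon\Big(1+\int|\rho'|\Big)\le CM\varepsilon.
$$

Repeating the proof of (a), with $\lambda_G$ and the corresponding threshold, gives $J\ge J_G-CM\varepsilon$. ∎
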